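# Grid-translated Q-iteration: Utilizing the Variation of Two Stored Estimates for Nearly Linear Error Propagation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Estimation Bias, Variation-resistant Q-learning, Approximate Value Iteration, Error Propagation.

**Abstract:** When each Bellman backup is computed with an error of size $\varepsilon$, the greedy policy can lose order $\varepsilon H^2$, where $H$ is the effective horizon. In this paper, we determine how much of this loss can be removed by translating each action value according to its last $n$ estimates. Firstly, we construct a translation with loss $O(\varepsilon H\lceil\log_n H\rceil)$ under arbitrary errors, so that two stored estimates already give $O(\varepsilon H\log H)$. The policy is stationary and deterministic, and the method does not need to know $\varepsilon$. Secondly, we prove that this is optimal among monotone translations for every memory capacity, up to an absolute constant. Finally, we show that overestimation bias is necessary. Every such translation that is free of it loses at least $\varepsilon H^{3/2}/(4n)$, and so does every one that adds a fixed multiple of the mean absolute deviation to the mean.

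## 1 INTRODUCTION

Q-learning (Watkins, 1989) and its variants with function approximation build each target from earlier estimates, so their errors propagate. If each backup has an error of at most $\varepsilon$ and $H=1/(1-\gamma)$, the estimates end up within $\varepsilon H$ of the optimal values. However, the greedy policy is only guaranteed a loss of order $\varepsilon H^2$ (Bertsekas and Tsitsiklis, 1996), and this bound is tight (Scherrer and Lesner, 2012). The second factor of $H$ comes from the variation of the estimates, since it disappears when they happen to converge (Munos, 2007).

One remedy is a non-stationary policy that cycles through the last $n$ greedy policies (Scherrer and Lesner, 2012). Its loss is at most $2\gamma\varepsilon H/(1-\gamma^n)$, and a related construction was recently used in offline learning (arXiv:2612.22753). A problem is that a nearly linear bound requires nearly $H$ stored policies.

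KL-regularized value iteration has a bound that is linear in $H$, and it also averages the errors (Vieillard et al., 2020). However, its policy depends on the exact sum of all past estimates. Dynamic policy programming and advantage learning keep such a sum implicitly (Azar et al., 2012; Kozuno et al., 2017), but the function approximator must then fit action gaps that are greatly magnified or grow without bound.

Direct minimization of the Bellman error also gives a linear bound (Xie and Jiang, 2020). This approach replaces repeated regression by a minimax problem over two function classes.

Another line of work keeps the usual regression and controls the estimation bias in its target (Thrun and Schwartz, 1993; Van Hasselt, 2010). Averaged Q-learning uses the mean of past estimates (Anschel et al., 2017), and Maxmin Q-learning uses the minimum over an ensemble (Lan et al., 2020). Our starting point is Variation-resistant Q-learning (Pentaliotis and Wiering, 2021), which stores the last $n$ estimates of each action value and translates the target by a multiple of their mean absolute deviation. Its authors argue that this can handle any source of approximation error and that bias can be put to use. They support the performance claim with experiments and leave the automatic choice of the multiple open.

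**Contributions.** We determine, up to an absolute constant, the best worst-case performance of monotone translations of this kind. With memory capacity $n\ge2$ it is
$$\Theta\big(\varepsilon H\max\{1,\log_n H\}\big).$$
One extra stored estimate thus replaces the second factor of $H$ by $\log H$. A capacity of $H^c$, for any fixed $c>0$, removes that factor entirely. The optimal rule needs no tuning, and the function approximator only fits ordinary Bellman backups. We also prove a polynomial separation between the two directions of bias. An optimistic rule attains $O(\varepsilon H\log^2H)$, whereas all unbiased or pessimistic rules of fixed capacity lose $\Omega(\varepsilon H^{3/2})$.

**Paper Outline.** Section 2 defines the model, and section 3 introduces the new rule. Section 4 states the results, and section 5 concludes. The appendix contains all the proofs.

## 2 THEORETICAL BACKGROUND

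### 2.1 Finite Markov Decision Processes

We consider a finite Markov decision process with expected rewards $r$, transition probabilities $P$, and discount factor $\gamma\in(0,1)$. The available actions may depend on the state. The Bellman operator is
$$(Tq)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}q(s',a'). \tag{1}$$
We write $q_*$ for its fixed point, $v_*$ for the optimal state values, $v_\pi$ for the values of a policy $\pi$, and $\|\cdot\|$ for the maximum norm.

### 2.2 Translation Rules

Let $n\ge2$ and $L=n-1$. The memory of one action value is a vector $x=(x_0,\dots,x_L)$, with the newest estimate first. Its mean is $\bar x$ and its mean absolute deviation is $\sigma(x)$.

**Definition 1.** *A translation rule is a function $F:\mathbb R^n\to\mathbb R$ that is nondecreasing in each argument and satisfies $F(0)=0$ and $F(x+c\mathbf 1)=F(x)+c$ for all real $c$.*

These properties give $|F(x)-F(y)|\le\|x-y\|$. Examples are weighted means, the minimum, the maximum, the median, and $\bar x+\lambda\sigma(x)$ for $|\lambda|\le1/2$.

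Variation-resistant Q-learning uses $x_0+\lambda\sigma(x)$, which is not monotone. It maps $(h,0,\dots,0)$ to $(1+2|\lambda|L/n^2)h$ when $\lambda h>0$. With full backups and $\gamma$ near one, a single error would therefore grow geometrically along a chain of states. This is why we require monotonicity.

### 2.3 Translated Q-iteration

We apply $F$ separately to each state-action pair:
$$\widetilde Q_k=F(Q_k,\dots,Q_{k-L}),\qquad Q_{k+1}=T\widetilde Q_k+e_{k+1}, \tag{2}$$
where $Q_j=Q_0$ for $j<0$. The policy $\pi_k$ is any deterministic greedy policy for $\widetilde Q_k$. Unlike in Variation-resistant Q-learning, the translation comes before the maximization.

Equation 2 is the usual abstraction of fitted Q-iteration. Unless stated otherwise, we assume only that $\|e_k\|\le\varepsilon$ for some $\varepsilon>0$. The errors may be biased, dependent, or adversarial. The worst-case loss of a rule is
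$$\operatorname{Loss}(F)=\sup\ \limsup_{k\to\infty}\|v_*-v_{\pi_k}\|, \tag{3}$$
where the supremum is over finite Markov decision processes with discount factor $\gamma$, initial estimates, errors, and greedy policies.

## 3 GRID-TRANSLATED Q-ITERATION

### 3.1 The Grid Rule

Let $N=\lceil\log_nH\rceil$ and $\rho=1+1/N$, and define the grid $\mathcal B=\{0\}\cup\{\rho^i:i\in\mathbb Z\}$. The *grid rule* is
$$F(x)=\min_{b\in\mathcal B}\ \max_{0\le j\le L}\ \big[x_j-b\,(j-\tfrac12)\big]. \tag{4}$$
It satisfies definition 1. The inner maximum is convex in $b$, so only the grid points next to its minimizer over $[0,\infty)$ need to be tested. Algorithm 1 shows the method.

**Algorithm 1:** Grid-translated Q-iteration.

> **Input:** discount factor $\gamma$, memory capacity $n\ge2$
> Fill the memory with $n$ copies of an initial estimate
> **for** $k=0,1,2,\dots$ **do**
> &emsp;Define $\widetilde Q_k$ from the memory by equation 4
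> &emsp;Fit $Q_{k+1}(s,a)$ to the targets $r+\gamma\max_{a'}\widetilde Q_k(s',a')$
> &emsp;Replace the oldest stored estimate by $Q_{k+1}$
> **end**

### 3.2 Two Stored Estimates

For $n=2$ the rule returns $x_0$ if the estimate has not fallen. If it has fallen, then
$$F(x)=\bar x+\operatorname{dist}\big(\sigma(x),\tfrac12\mathcal B\big). \tag{5}$$
This has the form $\bar x+\lambda\sigma(x)$, where $\lambda\in[0,1/(2N+1)]$ is determined by the variation itself.

We also study a convex rule with $n=2$, which we call the *variance rule*:
$$F(x)=\bar x+\begin{cases}\lambda\sigma(x)^2,&\text{if }\sigma(x)\le1/(2\lambda),\\ \sigma(x)-1/(4\lambda),&\text{otherwise.}\end{cases} \tag{6}$$
For $\lambda>0$ the added term has a derivative in $[0,1]$ with respect to $\sigma$, so this is a translation rule.

### 3.3 Discussion

A falling estimate is dangerous because an action that only delays the agent inherits an older and higher value. To measure this effect, we define the *ramp response*
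$$f(p)=F(0,p,2p,\dots,Lp),\qquad p\ge0. \tag{7}$$
If an estimate falls by $p$ per iteration, the greedy policy will pay up to $p+f(p)$ per time step to stay where it is. A good rule must therefore prevent small errors from building up into steep falls.

A convex bend in $f$ does this. We show that each bend with a Jensen gap of $2\varepsilon$ removes a fixed fraction of the part of a fall that exceeds a given slope. The grid rule has a sequence of such bends, and each divides the excess by about $n$. The initial excess is at most $2\varepsilon H$, so about $\log_nH$ bends suffice. The inequality behind this argument survives both the expectation and the maximum in equation 1.

The idea was suggested by the regularizing effect of nonlinearity in conservation laws and Hamilton-Jacobi equations (Brenier and Osher, 1988; Cannarsa and Cardaliaguet, 2010), although we use no result from that theory. The delaying action in our lower bounds comes from the classical tightness example (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012).

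## 4 RESULTS

### 4.1 The Optimal Loss

**Theorem 1.** *For the grid rule, every $\varepsilon>0$, and every $k\ge0$,*
$$\|v_*-v_{\pi_k}\|\le(33N+46)\,\varepsilon H+2H\gamma^{\lfloor k/n\rfloor}\|Q_0-q_*\|.$$
*If $\varepsilon$ is known and the grid $\{0,8\varepsilon,16\varepsilon,\dots\}$ is used instead, $33N+46$ can be replaced by $12N+6$.*

**Theorem 2.** *Every translation rule with capacity $n$ satisfies*
$$\operatorname{Loss}(F)\ge\tfrac14\,\varepsilon H\max\{1,\log_nH\}.$$

### 4.2 Overestimation Bias Is Necessary

We say that a rule is *free of overestimation bias* if $\mathbb E F(x+\xi)\le F(x)$ for every $x$ and every bounded random vector $\xi$ with mean zero. By Jensen's inequality, these are exactly the concave rules. Symmetrically, the convex rules are those free of underestimation bias. This terminology concerns the bias introduced by the rule, which is separate from that of the maximum over actions.

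**Theorem 3.** *If the ramp response is concave on $[0,\infty)$, then*
$$\operatorname{Loss}(F)\ge\frac{\varepsilon H^{3/2}}{4n}.$$
*The exponent is exact, since the mean of two estimates has loss at most $7\varepsilon H^{3/2}$.*

The theorem covers every rule that is free of overestimation bias. It also covers every positively homogeneous rule, because its ramp response is linear. This includes all the examples after definition 1. In particular, the small adaptive $\lambda$ in equation 5 cannot be replaced by a constant.

**Theorem 4.** *Let $N=\lceil\log_2H\rceil$ and $\lambda=1/(8(N+1)^2\varepsilon)$. The variance rule, which is free of underestimation bias, satisfies*
$$\operatorname{Loss}(F)\le14(N+1)^2\,\varepsilon H.$$

### 4.3 Errors Without a Uniform Bound

Because the grid rule does not depend on $\varepsilon$, it also tolerates rare large errors. Let $\nu$ be a starting distribution and $\mu$ a distribution over state-action pairs. Assume that, starting from $\nu$, the distribution of $(S_t,A_t)$ is at most $C\mu$ for every $t$ and every time-dependent policy.

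**Corollary 1.** *If $\mathbb E_\mu|e_k|^\beta\le\varepsilon_\beta^\beta$ for all $k$, where $\beta\ge1$ and $\varepsilon_\beta>0$, then the grid rule satisfies*
$$\limsup_{k\to\infty}\mathbb E_\nu[v_*-v_{\pi_k}]\le(33N+48)\,(nCH^2)^{1/\beta}\,\varepsilon_\beta H.$$

The extra factor is below 3 once $\beta\ge\ln(nCH^2)$. For $\beta\le2$ the corollary does not improve on the quadratic bound.

## 5 CONCLUSION

A translation based on two stored estimates removes all but a logarithm of the second horizon factor in approximate Q-iteration. The remaining logarithm is necessary, and its base is the memory capacity. The improvement requires a rule that can overestimate, which gives a precise sense in which estimation bias is useful.

**Future Work.** Our results concern synchronous full backups in the worst case. We have not optimized the constants or run experiments. The lower bounds do not cover rules that change over time, keep older checkpoints, or magnify action gaps. Asynchronous updates and mean-square errors are natural next cases.

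## REFERENCES

Anschel, O., Baram, N., and Shimkin, N. (2017). Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. In *ICML*.

arXiv:2612.22753 (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. Preprint.

Azar, M. G., Gómez, V., and Kappen, H. J. (2012). Dynamic policy programming. *Journal of Machine Learning Research*, 13.

Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Brenier, Y. and Osher, S. (1988). The discrete one-sided Lipschitz condition for convex scalar conservation laws. *SIAM Journal on Numerical Analysis*, 25.

Cannarsa, P. and Cardaliaguet, P. (2010). Hölder estimates in space-time for viscosity solutions of Hamilton-Jacobi equations. *Communications on Pure and Applied Mathematics*, 63.

Cominetti, R., Soto, J. A., and Vaisman, J. (2014). On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 199.

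Kozuno, T., Uchibe, E., and Doya, K. (2017). Unifying value iteration, advantage learning, and dynamic policy programming. *arXiv:1710.10866*.

Lan, Q., Pan, Y., Fyshe, A., and White, M. (2020). Maxmin Q-learning: Controlling the estimation bias of Q-learning. In *ICLR*.

Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46.

Pentaliotis, A. and Wiering, M. (2021). Variation-resistant Q-learning: Controlling and utilizing estimation bias in reinforcement learning for better performance. In *ICAART*, volume 2, pages 17–28.

Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NIPS*.

Thrun, S. and Schwartz, A. (1993). Issues in using function approximation for reinforcement learning. In *Connectionist Models Summer School*.

Van Hasselt, H. (2010). Double Q-learning. In *NIPS*.

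Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. In *NeurIPS*.

Watkins, C. J. C. H. (1989). *Learning from Delayed Rewards*. PhD thesis, King's College, Cambridge.

Williams, R. J. and Baird, L. C. (1993). Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University.

Xie, T. and Jiang, N. (2020). Q* approximation schemes for batch reinforcement learning: A theoretical comparison. In *UAI*.

## APPENDIX

For a sequence $w$ we write $Fw(k)=F(w(k),\dots,w(k-L))$. By definition 1, the ramp response is nondecreasing and $L$-Lipschitz, with $f(0)=0$. Comparing $x$ with shifted ramps gives, for $0\le p\le p'$,
$$\min_j(x_j-pj)+f(p)\le F(x)\le\max_j(x_j-pj)+f(p), \tag{8}$$
$$x_j-x_{j-1}\in[p,p']\text{ for all }j\ \Longrightarrow\ f(p)\le F(x)-x_0\le f(p'). \tag{9}$$

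An *exact-start run* has $Q_k=q_*$ and $e_k=0$ for $k\le0$. It satisfies equation 2 for all integers $k$, and induction gives $\|\widetilde Q_k-q_*\|\le\varepsilon H$.

Compare any run with the exact-start run that has the same errors. The distance between their translated estimates never exceeds $\|Q_0-q_*\|$. For $k\ge n$ it is at most $\gamma$ times the largest of the previous $n$ distances. Hence at time $k$ it is at most
$$\gamma^{\lfloor k/n\rfloor}\|Q_0-q_*\|. \tag{10}$$

### Upper Bounds

Lemmas 1 to 3 concern a fixed exact-start run.

**Definition 2.** *The excess fall of a bounded sequence $w$ over the slope $p\ge0$ is*
$$E_pw(k)=\sup_{j\ge k}\,[w(k)-w(j)-p(j-k)].$$
*We write $D(p)$ for the supremum of $E_pu(k)$ over all $k$ and all the sequences $u(k)=\widetilde Q_k(s,a)$.*

The excess fall is nonnegative, and it is convex and nonincreasing in $p$. Moreover, $D(p)\le2\varepsilon H$. The first lemma is a one-sided form of the Bellman residual bound (Williams and Baird, 1993).

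**Lemma 1.** *Let $\pi$ be greedy for a function $q$, and let $Z(s)=\max_a|q(s,a)-\widetilde Q_k(s,a)|$. For every $b\ge0$,*
$$v_*(s)-v_\pi(s)\le\big(b+f(b)+D(b)+2\varepsilon\big)H+2\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tZ(S_t)\,\Big|\,S_0=s\Big].$$

*Proof.* For $0\le l\le L$ we have
$$Q_{k-l}\le T\widetilde Q_{k-l-1}+\varepsilon\le T\widetilde Q_k+b(l+1)+D(b)+\varepsilon.$$
Equation 8 then gives $\widetilde Q_k\le T\widetilde Q_k+R$, where $R=b+f(b)+D(b)+\varepsilon$. Let $V(s)=\max_a\widetilde Q_k(s,a)$. Then
$$V(s)\le\widetilde Q_k(s,\pi(s))+2Z(s)\le r(s,\pi(s))+\gamma\sum_{s'}P(s'|s,\pi(s))V(s')+R+2Z(s).$$
We iterate this inequality and use $V\ge v_*-\varepsilon H$. □

**Lemma 2.** *Let $0\le p_-<b<p_+$ with $b=\theta p_-+(1-\theta)p_+$. Let $\eta_-\ge0$ and $\eta_+=0$. Suppose that:*

1. *$\theta f(p_-)+(1-\theta)f(p_+)-f(b)\ge2\varepsilon$.*
2. *For every bounded sequence $w$ with $u=Fw$, all $j>k$, every $l\in\{0,\dots,L\}$ that maximizes $w(k-l)-bl$, and both signs,*
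$$u(k)-u(j)-p_\pm(j-k)\le\max\big\{\eta_\pm,\ E_{p_\pm}w(k-l)+(p_\pm-b)l+f(b)-f(p_\pm)\big\}. \tag{11}$$

*Then $D(b)\le\max\{\theta D(p_-),\eta_-\}$. Moreover, equation 11 holds for every rule when $j\ge k-l+L$, so the second condition is automatic for $n=2$.*

*Proof.* Write $G=\theta E_{p_-}+(1-\theta)E_{p_+}$. Let $B\le2\varepsilon H$ be the supremum of $Gu(k)$ over all $k$ and all sequences of translated estimates. Convexity in $p$ gives $D(b)\le B$.

Fix a pair $(s,a)$, and let $w(k)=Q_k(s,a)$ and $u=Fw$. We first bound $Gw(t)$ at any time $t$. In each state $s'$ choose an action that maximizes $\widetilde Q_{t-1}(s',\cdot)$, and let $u_{s'}$ be the sequence of translated estimates of that fixed action. For $j\ge t$ and $p\ge0$,
$$w(t)-w(j)-p(j-t)\le2\varepsilon+\gamma\sum_{s'}P(s'|s,a)\big[u_{s'}(t-1)-u_{s'}(j-1)-p(j-t)\big].$$
The bracket is at most $E_pu_{s'}(t-1)$. The chosen actions depend on neither $j$ nor $p$, so
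$$Gw(t)\le\gamma B+2\varepsilon.$$

We now bound $Gu(k)$ in three cases.

- If $E_{p_+}u(k)=0$, then $Gu(k)\le\theta D(p_-)$.
- If $E_{p_-}u(k)\le\eta_-$, then $Gu(k)\le\eta_-$.
- Otherwise, each of $E_{p_\pm}u(k)$ is bounded by the second term of the maximum in equation 11. We average the two bounds with weights $\theta$ and $1-\theta$. The terms $(p_\pm-b)l$ cancel, and the first condition gives $Gu(k)\le Gw(k-l)-2\varepsilon\le\gamma B$.

Therefore $B\le\max\{\theta D(p_-),\eta_-,\gamma B\}$. The last term can be dropped because $B$ is finite and $\gamma<1$.

For the final claim, let $t=k-l$ and $p=p_\pm$. Equation 8 gives $u(k)\le w(t)-bl+f(b)$. Hence equation 11 holds whenever
$$u(j)\ge w(t)-E_pw(t)-p(j-t)+f(p). \tag{12}$$
If $j\ge t+L$, then $w(j-i)-pi\ge w(t)-E_pw(t)-p(j-t)$ for all $0\le i\le L$. The lower bound in equation 8 now gives equation 12. □

**Lemma 3.** *Consider the rule in equation 4 with either grid of theorem 1. Let $b_-<b<b_+$ be consecutive grid points, with gaps $d_-=b-b_-$ and $d_+=b_+-b$. If $8\varepsilon\le d_-\le d_+$, then*
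$$D(b)\le\max\Big\{\frac{d_+}{n\,d_-}D(b_-),\ \frac{d_-}{2}\Big\}.$$

*Proof.* We apply lemma 2 with
$$p_-=b_-+\frac{d_-}{2L},\qquad p_+=b+\frac{d_+}{2L},\qquad\eta_-=\frac{d_-}2.$$
Since $2L\ge n$, the corresponding weight satisfies
$$\theta=\frac{d_+}{(2L-1)d_-+d_+}\le\frac{d_+}{n\,d_-}.$$

The ramp response is $f(p)=\min_{b'\in\mathcal B}[L\max\{p-b',0\}+b'/2]$. The bracket decreases in $b'$ up to $p$ and increases afterwards. Testing the neighboring grid points gives $f(p_-)=f(b)=b/2$ and $f(p_+)=b_+/2$. The left side of the first condition is thus
$$\frac{(1-\theta)d_+}{2}=\frac12\Big(\frac1{(2L-1)d_-}+\frac1{d_+}\Big)^{-1}\ge\frac{d_-}4\ge2\varepsilon.$$

For the second condition, let $t=k-l$ and $p=p_\pm$. Only the case $k<j<t+L$ remains. Let $b'$ attain the minimum that defines $u(j)$.

If $b'\ge p$, the term of lag zero gives $u(j)\ge w(j)+b'/2\ge w(j)+f(p)$. This implies equation 12.

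If $b'<p$, then $b'\le b$. The term of lag $j-t$ gives $u(j)\ge w(t)-b'(j-t-\frac12)$, whereas $u(k)\le w(t)-b(l-\frac12)$. Since $j-k\ge1$ and $l\ge0$,
$$u(k)-u(j)-p(j-k)\le(b'-p)(j-k)+(b'-b)(l-\tfrac12)\le\frac{b+b'}2-p.$$
For $p=p_+$ this is negative. For $p=p_-$ we have $b'\le b_-<p_-$, so it is at most $d_-/2$.

Both conditions hold, and $D(p_-)\le D(b_-)$ completes the proof. □

*Proof of theorem 1.* Let $b_0$ be the least grid point that is at least $8N\varepsilon$, and let $b_i=\rho^ib_0$. The gaps $b_i-b_{i-1}=b_{i-1}/N$ are at least $8\varepsilon$, and consecutive gaps have ratio $\rho\le n$. Applying lemma 3 at $b_1,\dots,b_N$ gives
$$D(b_N)\le\max\Big\{\Big(\frac\rho n\Big)^N2\varepsilon H,\ \frac{b_{N-1}}{2N}\Big\}.$$
We have $n^N\ge H$, $\rho^N<2.72$, and $b_0<8\rho N\varepsilon$. Hence $D(b_N)\le11\varepsilon$ and $b_N\le22(N+1)\varepsilon$. Since $f(b_N)=b_N/2$,
$$b_N+f(b_N)+D(b_N)+2\varepsilon\le(33N+46)\varepsilon. \tag{13}$$
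Lemma 1 and equation 10 give the first claim. For the uniform grid we take $b_i=8\varepsilon i$. Lemma 3 gives $D(b_N)\le4\varepsilon$, so the left side of equation 13 is at most $(12N+6)\varepsilon$. □

*Proof of theorem 4.* Let $\delta=8(N+1)\varepsilon$, so that $1/\lambda=(N+1)\delta$. For $p\le(N+1)\delta$ we have $f(p)=p/2+\lambda p^2/4$. For $i=1,\dots,N$ we apply lemma 2 with $b=i\delta$, $p_\pm=b\pm\delta$, $\theta=1/2$, and $\eta_-=0$. The first condition holds because $\lambda\delta^2/4=2\varepsilon$. Hence $D(N\delta)\le2^{-N}\cdot2\varepsilon H\le2\varepsilon$. Since $f(N\delta)\le3N\delta/4$, lemma 1 and equation 10 bound the loss by $(14N(N+1)+4)\varepsilon H$. □

*Proof of corollary 1.* Let $\varepsilon=(nCH^2)^{1/\beta}\varepsilon_\beta$ and $\xi_j=\max\{|e_j|-\varepsilon,0\}$. Then $\mathbb E_\mu\xi_j\le\varepsilon_\beta^\beta/\varepsilon^{\beta-1}=\varepsilon/(nCH^2)$.

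We compare two runs started at $q_*$, one with the given errors and one with the errors clipped to $[-\varepsilon,\varepsilon]$. Let $Z_j(s)$ be the largest absolute difference of their translated estimates in state $s$ at time $j$. Fix $k$, and define
$$Y_m=\max_{k-mn\le j\le k-m}Z_j,\qquad X_m=\sum_{j=k-mn-L}^{k-m}\xi_j.$$
The sum has at most $(m+1)n$ terms. Since $F$ is nonexpansive,
$$Y_m(s)\le\max_a\Big[X_m(s,a)+\gamma\sum_{s'}P(s'|s,a)Y_{m+1}(s')\Big],$$
and $Y_m=0$ for $m\ge k$. Consider the policy that follows $\pi_k$ for $t$ steps and then takes these maximizing actions for $m=0,1,\dots$. The assumption on $C$, applied to this policy, gives
$$\mathbb E_{\nu,\pi_k}Z_k(S_t)\le\sum_{m\ge0}\gamma^m(m+1)\,nC\,\frac{\varepsilon}{nCH^2}=\varepsilon.$$
We apply lemma 1 and equation 13 to the clipped run. Clipping contributes at most $2\varepsilon H$, and the contribution of the initialization vanishes by equation 10. □

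### Lower Bounds

We write $\operatorname{osc}y=\max y-\min y$. For a finite integer interval $I$, we write $I^-$ for $I$ without its first $L$ points.

**Definition 3.** *A sequence $y$ on $I$ is attainable if some exact-start run in some finite Markov decision process has a pair $(s,a)$, an integer $\tau$, and a constant $c$ such that $Q_{k+\tau}(s,a)=y(k)+c$ for all $k\in I$.*

Constant sequences are attainable. We can make $\tau$ arbitrarily large by postponing all the errors.

**Lemma 4.** *Let $y_1,\dots,y_m$ be attainable on $I$, let $c_1,\dots,c_m$ be constants, and let $z=\max_i(Fy_i+c_i)$ on $I^-$. Every sequence $y$ on $I^-$ with $\operatorname{osc}(y-z)\le\varepsilon$ and $\operatorname{osc}y\le\varepsilon H$ is attainable.*

*Proof.* Take the disjoint union of the $m$ processes, with a common large $\tau$. Add a state $s_1$ whose action $i$ has the same transitions and errors as the pair that attains $y_i$. Choose its reward so that $Q_{k+\tau}(s_1,i)=y_i(k)+c_i$ on $I$. No old state leads to $s_1$, so the old estimates are unchanged. On $I^-$ we have $\max_i\widetilde Q_{k+\tau}(s_1,i)=z(k)$.

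Add a state $s_2$ with one action, which has reward zero and leads to $s_1$. The sequence
$$y-\gamma z=\gamma(y-z)+(1-\gamma)y$$
has oscillation at most $2\varepsilon$. Hence $y-\gamma z+c$ takes values in $[-\varepsilon,\varepsilon]$ for some constant $c$. We use its value at $k$ as the error in $s_2$ at time $k+\tau+1$. The resulting estimate is $y(k)+c$. □

**Lemma 5.** *Every rule has $\operatorname{Loss}(F)\ge\varepsilon H$. If $p>0$ and the ramp $y(k)=-pk$ is attainable on $2n$ points, then $\operatorname{Loss}(F)\ge(p+f(p))H$.*

*Proof.* We begin with the second claim. Suppose that the ramp occurs at the positive times $\tau,\dots,\tau+2n-1$, and let $0<c<p+f(p)$. Add a state $s$ with two actions. The action *go* copies the transitions and errors of the pair that attains the ramp, with its reward chosen so that $q_*(s,\text{go})=0$. The action *stay* returns to $s$, has reward $-c$, and has error $+\varepsilon$ at all positive times. Then $v_*(s)=0$ and $\widetilde Q_k(s,\text{go})\le\varepsilon H$.

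For $\tau+n-1\le k\le\tau+2n-2$,
$$Q_{k+1}(s,\text{stay})\ge-c+\gamma\widetilde Q_k(s,\text{go})+\varepsilon\ge-c+\widetilde Q_k(s,\text{go})=Q_{k+1}(s,\text{go})+p+f(p)-c.$$
At time $\tau+2n-1$, each stored estimate of *stay* therefore exceeds the corresponding estimate of *go* by at least $p+f(p)-c>0$. By definition 1 the greedy policy stays, and it loses $cH$.

This event can be made to recur. Set the errors to zero until all stored estimates are within $\varepsilon$ of $q_*$. Then use $n$ errors to fill the memory with $q_*$, and repeat the construction. Letting $c$ increase to $p+f(p)$ proves the second claim.

For the first claim, let *go* lead to an absorbing state, with all rewards and errors there and on *go* equal to zero. Then $Q_k(s,\text{go})=0$ and $Q_k(s,\text{stay})\ge\varepsilon-c$ for $k\ge1$. For every $0<c<\varepsilon$, the policy stays from time $n$ onwards. □

*Proof of theorem 2.* The function $p+f(p)$ is continuous, strictly increasing, and unbounded. Define $p_i$ by $p_i+f(p_i)=i\varepsilon$, so that $p_i\le i\varepsilon$. Let $M=\lfloor\log_n(H/2)\rfloor-1$, and suppose first that $M\ge1$. We show by induction that, for $0\le i\le M$, the ramp $-p_ik$ is attainable on $\ell_i=2n^{M+1-i}$ points. For $i=0$ the ramp is constant.

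For the induction step, let $\ell=\ell_{i+1}$. For $m=0,\dots,\ell$ define
$$y_m(k)=-p_ik-\frac m\ell(p_{i+1}-p_i)\max\{k,0\}\quad\text{on}\quad I_m=\{-L(\ell-m),\dots,\ell-1\}.$$
The interval $I_0$ has $n\ell=\ell_i$ points, so $y_0$ is attainable. Also $I_{m+1}=I_m^-$.

Every one-step fall of $y_m$ lies in $[p_i,p_{i+1}]$. By equation 9, the values of $Fy_m-y_m$ lie in $[f(p_i),f(p_{i+1})]$. The values of $y_m-y_{m+1}$ lie in $[0,p_{i+1}-p_i]$. Adding the lengths of these intervals gives $\operatorname{osc}(y_{m+1}-Fy_m)\le\varepsilon$. Since $i+1\le n^i$, we also have
$$\operatorname{osc}y_{m+1}\le p_{i+1}\ell_i\le2n^{M+1}\varepsilon\le\varepsilon H.$$
By lemma 4, each $y_m$ is attainable in turn. The last one is the ramp $-p_{i+1}k$ on $\ell$ points, which completes the induction.

Since $\ell_M=2n$, lemma 5 gives $\operatorname{Loss}(F)\ge\max\{1,M\}\,\varepsilon H$. By its first claim, this also holds when $M<1$. Finally, $M\ge\log_nH-3$, and $\max\{1,x-3\}\ge\frac14\max\{1,x\}$ for all $x$. □

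*Proof of theorem 3.* Let $\kappa=\varepsilon/(4n^2)$ and $\bar p=\varepsilon\sqrt H/(4n)$. Define on the real line
$$\chi(x)=\max\{0,\ \bar p-\kappa\operatorname{dist}(x,[0,2n])\},\qquad U(x)=-\int_{-\infty}^x\chi.$$
Then
$$\operatorname{osc}U=\bar p^2/\kappa+2n\bar p=\varepsilon H/4+\varepsilon\sqrt H/2\le\varepsilon H.$$

Call $\alpha\in[0,1]$ *good* if $k\mapsto\alpha U(k+x)$ is attainable on every finite integer interval, for every real $x$. Zero is good. We show that if $\alpha$ is good, then so is $\alpha'=\min\{1,\alpha+1/(4H)\}$. The idea is that a maximum over actions cancels the effect of $F$.

Fix $x$ and a finite integer interval $J$. Write $W=\alpha U(\cdot+x)$ and $p(k)=-W'(k)\ge0$. For each $i\in J$, let $d_i\in[0,L]$ be the right derivative of $f$ at $p(i)$, and set
$$y_i(k)=W(k+d_i),\qquad c_i=d_i\,p(i)-f(p(i)).$$
Since $\alpha$ is good, each $y_i$ is attainable on the interval $I$ with $I^-=J$.

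The one-step falls of $y_i$ that enter $Fy_i(k)$ are averages of $-W'$ over subintervals of $[k-L,k+L]$. They are nonnegative and within $\kappa L$ of $p(k)$. Equation 9 with the Lipschitz bound on $f$, and Taylor's theorem, give respectively
$$|Fy_i(k)-y_i(k)-f(p(k))|\le\kappa L^2,\qquad|y_i(k)-W(k)+d_i\,p(k)|\le\kappa L^2/2.$$
Thus $Fy_i(k)+c_i$ is within $3\varepsilon/8$ of
$$W(k)+\big[f(p(k))-f(p(i))-d_i\,(p(k)-p(i))\big].$$
By concavity the bracket is nonpositive, and it vanishes for $i=k$. Therefore $z=\max_i(Fy_i+c_i)$ satisfies $\operatorname{osc}(z-W)\le3\varepsilon/4$ on $J$.

The sequence $y=\alpha'U(\cdot+x)$ has $\operatorname{osc}(y-W)\le\varepsilon/4$ and $\operatorname{osc}y\le\varepsilon H$. It is attainable by lemma 4, so $\alpha'$ is good. After finitely many steps we find that one is good. The ramp $-\bar pk$ is then attainable on $2n$ points, and lemma 5 gives $\operatorname{Loss}(F)\ge\bar pH$.

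It remains to bound the loss of the mean of two estimates. We use a random-walk comparison of the kind known for averaged iterations (Cominetti et al., 2014). In an exact-start run, let $\phi(d)=\sup_k\|\widetilde Q_{k+d}-\widetilde Q_k\|$. Pairing $Q_{k+d}$ with $Q_{k-1}$, and $Q_{k+d-1}$ with $Q_k$, gives for $d\ge1$
$$\phi(d)\le2\varepsilon+\tfrac\gamma2\big(\phi(d+1)+\phi(d-1)\big).$$
Let $\zeta=(1-\sqrt{1-\gamma^2})/\gamma$. The function $\psi(d)=2\varepsilon H(1-\zeta^d)$ satisfies this relation with equality, and $\psi(0)=\phi(0)=0$. The finite nonnegative number $\sup_d(\phi-\psi)$ is therefore at most $\gamma$ times itself, so $\phi\le\psi$.

Since $1-\zeta\le\sqrt{1-\gamma^2}\le\sqrt{2/H}$, we obtain $\phi(d)\le bd$ with $b=\varepsilon\sqrt{8H}$. Hence $D(b)=0$, and $f(b)=b/2$. Lemma 1 and equation 10 bound the loss by $(3b/2+2\varepsilon)H\le7\varepsilon H^{3/2}$. □
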